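# The optimal iteration complexity of multiple kernel learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple kernel learning is usually carried out by two-step methods, which repeatedly train a single-kernel machine and revise the weights of $m$ basis kernels. In this paper, the number of trainings needed for the square loss is determined. Up to logarithmic factors, the best deterministic method reaches relative accuracy $\varepsilon$ with $\min\{(m/\varepsilon)^{1/3},m\}$ trainings in the worst case. The upper bound is independent of the kernels, the sample size and the regularization parameter, and improves on the previous rate $m^{1/3}\varepsilon^{-2/3}$. The same technique reduces the number of weighted least squares problems needed for $\ell_\infty$ regression and basis pursuit. The matching lower bound holds even for methods that choose the training outputs freely and observe the product of every basis kernel matrix with every solution.

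## 1 Introduction

Learning a convex combination of kernels together with the predictor is a standard way to reduce the dependence of kernel methods on prior knowledge [1, 2]. Dinuzzo [3] showed that it amounts to training a kernel machine with two layers, the second of which is linear. His algorithm RLS2, like the methods of [4, 5], alternates between training a single-layer machine and updating the kernel weights. The experiments in [3] report very few alternations. This raises a basic question: how many single-layer trainings does the second layer cost?

The best guarantees that are free of condition numbers come from the literature on reweighted least squares. Christiano et al. [6] approximated maximum flows with about $m^{1/3}\mathrm{poly}(1/\varepsilon)$ linear systems, and Chin et al. [7] extended this to sums of Euclidean norms. For $\ell_1$ and $\ell_\infty$ problems, Ene and Vladu [8] obtained $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms. For $\ell_\infty$ regression, the second term was removed in [9], and $m$ was replaced by the rank in [10]. A version for groups, with the same exponents, is given in [11]. Lower bounds are known for ball optimization oracles [9] and for Dantzig–Wolfe methods [12]. We are not aware of one for arbitrary methods that solve reweighted least squares problems exactly.

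In this paper, the optimal deterministic rate is shown to be $(m/\varepsilon)^{1/3}$, until it saturates at $m$. The problem and the main theorem are stated in section 2. Section 3 introduces a minimax formulation with a barrier. In section 4, algorithms attaining the rate are presented and applied to linear machines. Section 5 gives the lower bound. Proofs are collected in the Appendix.

## 2 Two-step methods and their complexity

Let $R^1,\ldots,R^m$ be positive semi-definite $\ell\times\ell$ kernel matrices, $y\neq0$ the output vector, and $\lambda>0$. Let $R(d)=\sum_kd_kR^k$, and let $\Delta_m$ be the standard simplex. After elimination of the predictor, multiple kernel learning with the square loss takes the following form [3, Lemma 3].

**Problem 1.**
$$\min_{d\in\Delta_m}J(d),\qquad J(d):=\frac\lambda2\,y^T(R(d)+\lambda I)^{-1}y .$$

An *$\varepsilon$-solution* is a vector $d\in\Delta_m$ with $J(d)\le(1+\varepsilon)\min J$. Throughout, $m\ge2$, $0<\varepsilon\le1/10$ and $L:=\log(m/\varepsilon)$.

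A *two-step method* knows $m,\ell,y,\lambda$, and accesses the kernels only through *calls*. In a call, it chooses any $d\ge0$ and any $u\in\mathbb R^\ell$, and receives
$$c=(R(d)+\lambda I)^{-1}u,\qquad V=(R^1c\ \cdots\ R^mc).$$
Computation between calls is unrestricted. The choice $d=0$ gives plain products with all the kernel matrices. The choice $u=y$ gives the value and the gradient of $J$. Let $N(m,\varepsilon)$ be the least number of calls with which a deterministic two-step method finds an $\varepsilon$-solution of every instance with $m$ kernels.

RLS2 is such a method. It starts at a vertex, always takes $u=y$, and moves to a minimizer of $\|Vd-y+\lambda c/2\|$ over $\Delta_m$. Its number of calls cannot be bounded in terms of $m$ and $\varepsilon$.

**Lemma 1.** *Let $R^1=\mathrm{diag}(9,1)$, $R^2=\mathrm{diag}(1,9)$, $y=(1,1)^T$ and $\lambda\le1$. Then RLS2 needs more than $2/\lambda$ iterations to find a $1/10$-solution.*

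For small $\lambda$, a negligible change of the weights may therefore indicate stalling rather than convergence. The main result shows that the dependence on $\lambda$ can be avoided, and identifies the best possible rate.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that*
$$C_1\min\Big\{\Big(\frac m\varepsilon\Big)^{1/3},\frac m{\log m}\Big\}\ \le\ N(m,\varepsilon)\ \le\ C_2\min\Big\{\Big(\frac m\varepsilon\Big)^{1/3},m\Big\}L^5 .$$
*The upper bound uses only calls with $d\in\Delta_m$ and $u=y$.*

## 3 A minimax problem with a barrier

Products, quotients, functions and inequalities of vectors are understood coordinatewise. For $w\ge0$, write $|w|=\sum_kw_k$.

Let $S^1,\ldots,S^m$ be positive semi-definite $\ell\times\ell$ matrices with positive definite sum. Put $S(w)=\sum_kw_kS^k$ and $\|x\|_{(k)}=(x^TS^kx)^{1/2}$. Let $X\subset\mathbb R^\ell$ be a non-empty closed convex set with $0\notin X$.

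**Problem 2.**
$$\max_{d\in\Delta_m}\Phi(d),\qquad \Phi(w):=\inf_{x\in X}x^TS(w)x .$$

The function $\Phi$ is concave and positively homogeneous. When $S(w)\succ0$, let $x(w)$ be the minimizer.

Problem 1 is the case $S^k=R^k+\lambda I$, $X=\{x:y^Tx=1\}$, in which $J=\lambda/(2\Phi)$ on $\Delta_m$. The call $(w/|w|,y)$ then gives $x(w)=c/y^Tc$ and all the numbers $\|x(w)\|_{(k)}$. Other sets $X$ cover other machines. For instance, with the feasible set of the dual $\nu$-SVM, Problem 2 maximizes the soft margin over the kernel weights.

**Lemma 2.** *Let $\rho:=\min_{x\in X}\max_k\|x\|_{(k)}$. Then $\max_{\Delta_m}\Phi=\rho^2$, and there exists $d^*\in\Delta_m$ such that*
$$\sum_kd^*_k\|x\|_{(k)}\ge\rho\qquad\text{for all }x\in X.\tag{1}$$
*Moreover, for $w>0$ and $x\in X$,*
$$x^TS(w)x\ge\Phi(w)+(x-x(w))^TS(w)(x-x(w)).\tag{2}$$

The algorithms below test a level $\tau>0$. They start from $w^0=(1/m,\ldots,1/m)$ and only increase the weights. Their goal is to reach $G(w)\ge-\varepsilon|w|$, where
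$$G(w):=\Phi(w)/\tau^2-|w| .$$
This inequality says that $\Phi(w/|w|)\ge(1-\varepsilon)\tau^2$. Progress is measured by $G+B$, where $B$ is one of two barriers, each with a parameter $n$:
$$B_1(w)=\log|w|+\frac1m\sum_k\log w_k\quad(n=m),$$
$$B_2(w)=\log|w|+\frac1\ell\log\det S(w)\quad(n=\ell).$$
Let $b(w)=\nabla B(w)$. The gradient of $B_1$ requires no access to the data. That of $B_2$ requires the traces $\mathrm{tr}(S(w)^{-1}S^k)$, and $B_2$ is not used in Theorem 1.

**Lemma 3.** *Both barriers are concave and increasing, and $w\le w'$ implies $b(w')\le b(w)$. For $w\ge w^0$,*
$$\frac1{|w|}\le b_k(w)\le2m,\qquad S^k\preceq n\,b_k(w)S(w),\tag{3}$$
$$B(w)-B(w^0)\le2\log(m|w|).\tag{4}$$

## 4 Optimal two-step methods

Choose $A=O(L^2/\varepsilon)$ such that $A\ge 70$ and $\varepsilon A\ge7\Lambda^2$, where $\Lambda:=\lceil\log_2(2mA)\rceil$. Put
$$\eta=\frac1{4\max\{A,(nA)^{1/3}\}},\qquad T=\lceil48\Lambda/\eta\rceil .$$

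**Algorithm 1** (Rescaled multiplicative weights at level $\tau$)

Set $w\leftarrow w^0$ and run $2\Lambda$ phases. Each phase sets $\bar b\leftarrow b(w)$ and $\pi\leftarrow w^0$, and repeats the following $T$ times.

1. $p\leftarrow\pi/\bar b$, $\ x\leftarrow x(w+\eta p)$, $\ r_k\leftarrow\|x\|_{(k)}/\tau$ for all $k$.
2. $j\leftarrow\arg\max_kr_k/\bar b_k$, $\ \alpha\leftarrow\min\{\eta/2,\ \bar b_j/(4r_j)\}$.
3. $w\leftarrow w+\alpha p$. If $\alpha<\eta/2$, also $w_j\leftarrow w_j+\alpha/(\eta n\bar b_j)$.
4. $g\leftarrow(2(r-1)+b(w))/\bar b$, $\ Z\leftarrow\langle\pi,e^{\alpha g}\rangle$, $\ \pi\leftarrow\pi e^{\alpha g}/Z$.
5. If $|w|\ge A$, stop the algorithm.

Raising the weight of a coordinate with a large response is the width reduction of [6]. Shortening a step after observing its outcome resembles the damping of [13], and the alternation of elementary updates with rescalings recalls [14]. The improvement in $\varepsilon$ comes from the double role of the barrier gradient. It is added to the payoff $g$, and it fixes a separate scale for each kernel. Kernels with little weight may then have large responses without forcing short steps.

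**Lemma 4.** *Algorithm 1 produces either $d=w/|w|$ with $\Phi(d)\ge(1-\varepsilon)\tau^2$, or an explicit convex combination $x$ of its iterates with $\max_k\|x\|_{(k)}\le\tau$.*

**Theorem 2.** *With either barrier, Algorithm 1 and a bisection on $\tau$ give $d\in\Delta_m$ and $x\in X$ such that*
$$\Phi(d)\le\rho^2\le\max_k\|x\|_{(k)}^2\le(1+\varepsilon)\Phi(d)$$
*in $O\big(((n/\varepsilon)^{1/3}+1/\varepsilon)L^5\big)$ iterations.*

Besides the evaluation of $x(\cdot)$, its seminorms and $b(\cdot)$, an iteration takes $O(m+\ell)$ operations. The term $1/\varepsilon$ is dominated when $\varepsilon\ge n^{-1/2}$.

### 4.1 Linear machines

Linear kernels on single features have rank one, and lead to two classical problems.

**Theorem 3.** *Let $H\in\mathbb R^{\ell\times m}$ have rank $\ell$, and let $y\ne0$. With probability at least $0.99$, both*
$$\min\{\|a\|_1:Ha=y\}\qquad\text{and}\qquad\min\{\|H^Tx\|_\infty:y^Tx=1\}$$
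*can be solved within a factor $1+\varepsilon$ using $O\big(((\ell/\varepsilon)^{1/3}+1/\varepsilon)L^6\big)$ linear systems with matrices $H\,\mathrm{diag}(w)H^T$, and as many products with $H$ and $H^T$. With $m$ in place of $\ell$ in the bound, the algorithm is deterministic.*

The second problem contains $\ell_\infty$ regression: append the response to the design matrix, and let $y$ be the last coordinate vector. Interior point methods solve it with about $\sqrt\ell$ systems [15]. Up to logarithms, the best count therefore improves from $\min\{\ell^{1/3}\varepsilon^{-2/3},\sqrt\ell\}$ [10, 15] to $\min\{(\ell/\varepsilon)^{1/3},\sqrt\ell\}$. At $\varepsilon=\ell^{-1/4}$, this is $\ell^{5/12}$ in place of $\ell^{1/2}$.

### 4.2 High accuracy

For $\varepsilon<m^{-1/2}$, multiplicative weights are replaced by a rule that moves less. Let $\gamma$ be a standard Gaussian vector. The *Steiner point* of a non-empty compact convex set $K$ is
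$$\mathrm{St}(K)=\mathbb E\big[\arg\max_{\omega\in K}\langle\gamma,\omega\rangle\big]\in K .$$
The next estimate is the argument of Bubeck et al. [16], applied to the simplex.

**Lemma 5.** *If $\Delta_m\supseteq K_0\supseteq\cdots\supseteq K_N$ are non-empty compact convex sets, then*
$$\sum_{i=1}^N\|\mathrm{St}(K_i)-\mathrm{St}(K_{i-1})\|\le C_0\log(mN)$$
*for an absolute constant $C_0$.*

In this subsection, take $B=B_1$, $A=2/\varepsilon$ and $\Lambda=\lceil\log_2(2mA)\rceil$. Choose an integer $T=O\big(((m/\varepsilon)^{1/3}+\sqrt m)L^2\big)$ such that, with $M=C_0\log(2mT)$,
$$T\ge16\Lambda(M^2mA)^{1/3}+8M\sqrt m .$$
Put $\alpha=16\Lambda/T$ and $\delta=2M/T$.

**Algorithm 2** (Steiner point method at level $\tau$)

Set $w\leftarrow w^0$ and run $\Lambda$ phases. Each phase sets $\bar b\leftarrow b(w)$ and $K\leftarrow\Delta_m$. It repeats the following $T$ times, but ends as soon as $K$ is empty.

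1. $\pi\leftarrow\mathrm{St}(K)$, $\ r_k\leftarrow\|x(w+\alpha\pi/\bar b)\|_{(k)}/\tau$ for all $k$, $\ s\leftarrow\min\{1,2/(1+r)\}$.
2. $K\leftarrow K\cap\{\omega:\langle\omega/\bar b,\,s(r^2-1)\rangle\ge0\}$, $\ \pi'\leftarrow\mathrm{St}(K)$.
3. If $\|\pi'-\pi\|\le\delta$, then $w\leftarrow w+\alpha((1-s)\pi+s\pi')/\bar b$.
4. If $|w|\ge A$, stop the algorithm.
5. $K\leftarrow K\cap\{\omega:\langle\omega/\bar b,\,b(w)\rangle\ge1/2\}$.

This is an accelerated level method in the sense of [17]. Its rate is related to Guzmán's question on minimizing a Euclidean-smooth function over the $\ell_1$ ball [18], and no priority is claimed for the use of a slowly moving point in that generic setting. The function $\Phi$ has no uniform smoothness constant. The scale $\bar b$, the factor $s$ and the cut in step 5 remove the need for one.

**Theorem 4.** *Algorithm 2 and a bisection on $\tau$ give $d\in\Delta_m$ with $\rho^2\le(1+\varepsilon)\Phi(d)$ after $O\big(((m/\varepsilon)^{1/3}+\sqrt m)L^4\big)$ evaluations of $x(\cdot)$.*

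Theorem 4 concerns the number of calls only, since Steiner points are expensive to compute.

## 5 A lower bound for two-step methods

**Theorem 5.** *Every deterministic two-step method needs at least $C_1\min\{(m/\varepsilon)^{1/3},m/\log m\}$ calls, in the worst case, to find an $\varepsilon$-solution of Problem 1. This already holds for instances with $\ell\le m$.*

The proof uses a resisting oracle in the manner of Nemirovski and Yudin [19]. The instance can be pictured as a ladder network. A unit current enters at one end, pays for each segment it travels, and may leave through any rung. Each rung is controlled mainly by one pair of kernels. Good weights resist the current on many rungs, and so force it far along the ladder.

The adversary attaches each new rung to kernels that have little weight in the current call. Unlike a matrix-vector product, an exact linear solve propagates along a whole chain. The next rung is therefore tilted, so that it has exactly no effect on any previous answer.

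## 6 Conclusions

For the square loss, a linear second layer over $m$ kernels costs $\min\{(m/\varepsilon)^{1/3},m\}$ single-layer trainings in the worst case, up to logarithmic factors. For $\varepsilon\ge m^{-1/2}$, this is attained by a simple multiplicative update.

The lower bound is proved for deterministic methods and for kernels of unrestricted rank. It does not cover randomized methods, the rank-one case of subsection 4.1, or solvers that read the kernel matrices directly. The logarithmic factors have not been optimized, and the algorithms have not been tested numerically.

## Appendix (proofs)

**Proof of Lemma 1**

Let $d,d'$ be consecutive iterates, and let $(c,V)$ be the answer at $d$. Then $Vd-y+\lambda c/2=-\lambda c/2$. The residual at $d'$ is no larger, so $\|V(d'-d)\|\le\lambda\|c\|$. The left side equals $8|d_1'-d_1|\,\|c\|$, and hence $|d_1'-d_1|\le\lambda/8$. During the first $2/\lambda$ iterations, $s=|d_1-1/2|$ therefore remains at least $1/4$. For such $d$,
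$$\frac{J(d)}{\min J}=\Big(1-\frac{64s^2}{(5+\lambda)^2}\Big)^{-1}\ge\frac98 .\qquad\square$$

**Proof of Theorem 1**

The lower bound is Theorem 5. If $\varepsilon\ge m^{-1/2}$, then $1/\varepsilon\le(m/\varepsilon)^{1/3}$, and Theorem 2 applies with $B_1$. Otherwise $\sqrt m\le(m/\varepsilon)^{1/3}$, and Theorem 4 applies.

Finally, a call at $d$ gives the value and the supergradient $(\|x(d)\|_{(k)}^2)_k$ of the non-negative concave function $\Phi$. The center of gravity method [19] thus reaches relative accuracy $\varepsilon$ in $O(m\log(1/\varepsilon))$ calls. $\square$

**Proof of Lemma 2**

Consider the set of vectors in $\mathbb R^m$ that dominate $(\|x\|_{(k)})_k$ for some $x\in X$. It is convex and disjoint from the open convex set $\{r:r<\rho\}$. A separating hyperplane has a non-negative normal, which after normalization gives (1).

By Jensen's inequality, $\Phi(d^*)\ge\rho^2$. The bound $\Phi\le\rho^2$ on $\Delta_m$ follows from the definition of $\rho$. Inequality (2) is the optimality condition $x(w)^TS(w)(x-x(w))\ge0$. $\square$

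**Proof of Lemma 3**

Concavity is standard. The quantity $b_k(w)-1/|w|$ equals $1/(mw_k)$ for $B_1$, and $\mathrm{tr}(S(w)^{-1}S^k)/\ell$ for $B_2$. Both are non-negative and non-increasing in $w$. The matrix inequality follows from $S^k\preceq S(w)/w_k$ and from $S^k\preceq\mathrm{tr}(S(w)^{-1}S^k)S(w)$, respectively.

Since $B(tw)=B(w)+2\log t$, we have $\langle w,b(w)\rangle=2$, and so $b_k(w)\le2/w_k\le2m$. The same identity and $w\le m|w|w^0$ give (4). $\square$

**Proof of Lemma 4**

By scaling the matrices, assume $\tau=1$. Let $F=G+B$, and call a step *damped* if $\alpha<\eta/2$. Every phase starts with $|w|<A$, so (3) gives $\bar b\ge1/A\ge4\eta$.

*One step.* Let $w,w'$ be the weights before and after a step. We claim that
$$F(w')-F(w)\ge\log Z-\eta\alpha+\tfrac\eta2\,\mathbf 1_{\text{damped}}.\tag{5}$$
Put $v=x(w)$ and $f=1/(n\bar b_j)$. Since the weights only increase, (3) gives $S(w)\succeq fS^j$. By (2),
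$$G(w+\eta p)-G(w)\ge\eta\langle p,r^2-1\rangle+f\|x-v\|_{(j)}^2,$$
$$G(w+fe_j)-G(w)\ge f\inf_{x'}\big(\|x'-v\|_{(j)}^2+\|x'\|_{(j)}^2\big)-f\ge\tfrac f2\|v\|_{(j)}^2-f .$$
In an undamped step, concavity and the first inequality give $G(w')-G(w)\ge\alpha\langle p,r^2-1\rangle$.

In a damped step, $w'$ is the convex combination of $w+\eta p$, $w+fe_j$ and $w$ with coefficients $\alpha/\eta$, $\alpha/\eta$ and $1-2\alpha/\eta$. Since $\|x-v\|_{(j)}^2+\frac12\|v\|_{(j)}^2\ge r_j^2/3$, we obtain
$$G(w')-G(w)\ge\alpha\langle p,r^2-1\rangle+\frac{\alpha f}\eta\Big(\frac{r_j^2}3-1\Big).$$
Here $r_j>\bar b_j/(2\eta)\ge1/(2\eta A)\ge2$. Using $\alpha=\bar b_j/(4r_j)$ and $nA\eta^3\le1/64$, the last term is at least
$$\frac{\alpha fr_j^2}{12\eta}=\frac{r_j}{48n\eta}\ge\frac1{96nA\eta^2}\ge\frac\eta2 .$$
In both cases, concavity of $B$ gives $B(w')-B(w)\ge\alpha\langle p,b(w')\rangle$.

Next, $0<b(w')/\bar b\le1$ and $2\alpha r/\bar b\le1/2$. Thus $\alpha g\le1$ and $g^2\le8(r-1)^2/\bar b^2+2$. Recall that $e^s\le1+s+s^2$ for $s\le1$, and that $8\alpha\le\bar b$. It follows that
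$$\log Z\le\alpha\langle\pi,g\rangle+\alpha^2\langle\pi,g^2\rangle\le\alpha\langle p,\,2(r-1)+(r-1)^2+b(w')\rangle+\eta\alpha .$$
Since $2(r-1)+(r-1)^2=r^2-1$, claim (5) is proved.

*One phase.* Consider a phase, possibly interrupted, and let $b^+$ be the value of $b(w)$ at its end. With sums over its steps, define
$$a=\sum\alpha,\qquad\bar x=\frac1a\sum\alpha x,\qquad\theta=\max_k\frac1a\sum\alpha g_k .$$
By convexity of the seminorms and monotonicity of $b$,
$$2(\|\bar x\|_{(k)}-1)\le\theta\bar b_k-b_k^+\qquad\text{for all }k.\tag{6}$$
If $\theta\le0$, then $\bar x$ is the required point. Assume therefore that $\theta>0$ in all phases.

The product of the normalizers $Z$ equals $\frac1m\sum_k\exp(\sum\alpha g_k)$, so $\sum\log Z\ge\theta a-\Lambda$. Summing (5) gives two conclusions.

- In any phase, $F$ decreases by at most $\Lambda+T\eta^2/2\le2\Lambda$.
- In a complete phase with $\theta>1/2$, it increases by at least $T\eta/8-\Lambda\ge5\Lambda$. Indeed, every step contributes $(\theta-\eta)\alpha+\frac\eta2\mathbf 1_{\text{damped}}\ge\eta/8$.

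*Termination.* If the algorithm stops with $|w|\ge A$, then $G(w^0)\ge-1$ and (4) give
$$-\frac{G(w)}{|w|}\le\frac{1+4\Lambda^2+2\log(m|w|)}{|w|}\le\frac{7\Lambda^2}A\le\varepsilon,$$
because the middle expression decreases in $|w|$.

Otherwise, all $2\Lambda$ phases are complete and $|w|<A$ throughout. If fewer than $\Lambda$ of them have $\theta\le1/2$, then $F$ increases by at least $3\Lambda^2$. In that case $G(w)\ge3\Lambda^2-1-2\Lambda\ge0$.

In the remaining case, number $\Lambda$ phases with $\theta\le1/2$ chronologically by $i=1,\ldots,\Lambda$. The vector $b^+$ of each dominates the vector $\bar b$ of the next. Multiplying (6) by $2^i$, the sum telescopes, and (3) gives
$$2\sum_i2^i(\|\bar x_i\|_{(k)}-1)\le2m-2^\Lambda/A\le0 .$$
Hence $\sum_i2^i\bar x_i/\sum_i2^i$ is the required point. $\square$

**Proof of Theorem 2**

Let $\varepsilon'=\varepsilon/5$. Maintain levels $\tau_-\le\tau_+$ and a pair $(d,x)$ with
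$$\Phi(d)\ge(1-\varepsilon')\tau_-^2,\qquad\max_k\|x\|_{(k)}\le\tau_+ .$$
Initially, take $d=w^0$, $x=x(w^0)$, $\tau_-^2=\Phi(w^0)$ and $\tau_+^2=m\tau_-^2$. Apply Lemma 4 with accuracy $\varepsilon'$ at the level $\sqrt{\tau_-\tau_+}$, and replace the corresponding endpoint.

After $O(L)$ runs we have $\tau_+\le(1+\varepsilon')\tau_-$, and $(1+\varepsilon')^2/(1-\varepsilon')\le1+\varepsilon$. Each run has at most $2\Lambda T=O\big(((n/\varepsilon)^{1/3}+1/\varepsilon)L^4\big)$ iterations. $\square$

**Proof of Theorem 3**

Let $h_k$ be the columns of $H$. Apply Theorem 2 with $S^k=h_kh_k^T$ and $X=\{x:y^Tx=1\}$. The resulting $x$ solves the second problem within the required factor.

The resulting $d$ is positive, and $a=\mathrm{diag}(d)H^TS(d)^{-1}y$ satisfies $Ha=y$. By the Cauchy–Schwarz inequality,
$$\|a\|_1^2\le\sum_ka_k^2/d_k=1/\Phi(d)\le(1+\varepsilon)/\rho^2 .$$
Every feasible $a'$ has $\|a'\|_1\ge1/\rho$, since $\langle a',H^Tx'\rangle=1$ for all $x'\in X$. With $B_1$, this proves the deterministic statement.

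For $B_2$, the proof of Lemma 4 uses only three facts about the vectors $b(w)$: they do not increase along the run, they satisfy (3), and they are at most $\nabla B(w)$. Suppose that each trace $t_k=h_k^TS(w)^{-1}h_k$ is replaced by an estimate in $[t_k/2,t_k]$, and take running minima of these estimates. The true traces do not increase, so the minima remain in the same intervals. All three facts then hold with $n=2\ell$.

The estimates are obtained as in [20]. For $c=S(w)^{-1}H(\sqrt w\,\gamma)$ with $\gamma$ standard Gaussian, $h_k^Tc$ is centered Gaussian with variance $t_k$. Average its square over $O(L)$ independent copies. By a union bound over all $k$ and all iterations, every average lies in $[3t_k/4,3t_k/2]$ with probability at least $0.99$. It remains to multiply by $2/3$. $\square$

**Proof of Lemma 5**

Let $\phi_i(\gamma)=\max_{\omega\in K_i}\langle\gamma,\omega\rangle$. Gaussian integration by parts gives $\mathrm{St}(K_i)=\mathbb E[\gamma\phi_i(\gamma)]$. The differences $f_i=\phi_{i-1}-\phi_i$ satisfy $0\le f_i\le2\|\gamma\|_\infty$. Since $\mathbb E\phi_N\ge0$, we also have $\sum_i\mathbb Ef_i\le\sqrt{2\log m}$.

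For a unit vector $v$ and $t=2\sqrt{\log N}$,
$$\mathbb E[\langle\gamma,v\rangle f_i]\le t\,\mathbb Ef_i+\big(\mathbb E(\langle\gamma,v\rangle-t)_+^2\big)^{1/2}(\mathbb Ef_i^2)^{1/2}\le t\,\mathbb Ef_i+O(\sqrt{\log m})/N .$$
Take the supremum over $v$ and sum over $i$. $\square$

**Proof of Theorem 4**

We show that, if $\tau\le\rho$, Algorithm 2 ends with $G(w)\ge-\varepsilon|w|$. This condition can be checked with one more evaluation, and its failure then proves $\rho<\tau$. The bisection in the proof of Theorem 2 gives the result with $O(L\Lambda T)$ evaluations. Assume again that $\tau=1$.

*Loss in an accepted step.* Put $u=w+\alpha\pi/\bar b$ and $x=x(u)$. The new weights are $w'=u+e\ge w$, where $e=\alpha s(\pi'-\pi)/\bar b$. If $x+z\in X$, then $x^TS(u)z\ge0$, and therefore
$$(x+z)^TS(w')(x+z)\ge\langle w',r^2\rangle+\sum_k\big(2e_kx^TS^kz+w'_k\|z\|_{(k)}^2\big)\ge\langle w',r^2\rangle-\sum_k\frac{e_k^2r_k^2}{w'_k}.$$
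Since $\langle w,r^2-1\rangle\ge G(w)$, it follows that
$$G(w')-G(w)\ge\langle w'-w,r^2-1\rangle-\sum_ke_k^2r_k^2/w'_k .$$
The inner product is non-negative, because $(1-s)(r^2-1)\ge0$ and $\pi'$ satisfies the cut of step 2. Moreover, $sr\le2$, $\bar b\ge1/A$ and $\bar b\,w'\ge1/m$. So $G$ decreases by at most $4\alpha^2\delta^2mA$.

Over at most $\Lambda T$ steps, the total decrease is at most $4096\Lambda^3M^2mA/T^3\le1$. Hence $G(w)\ge-2$ throughout, and it suffices to show that $|w|$ reaches $A=2/\varepsilon$. Suppose that it does not.

*Every phase empties $K$.* Otherwise, let $\pi''$ be the Steiner point after step 5. By Lemma 5, at least $T/2$ iterations of the phase have $\|\pi'-\pi\|+\|\pi''-\pi'\|\le\delta$. In each of them the step is accepted, and $\tilde\pi=(1-s)\pi+s\pi'$ is within distance $\delta$ of $\pi''$. Since $0<b(w')/\bar b\le1$,
$$B(w')-B(w)\ge\alpha\langle\tilde\pi,b(w')/\bar b\rangle\ge\alpha(1/2-\sqrt m\,\delta)\ge\alpha/4 .$$
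Thus $B$ increases by at least $\alpha T/8=2\Lambda$, contradicting (4).

*Such a phase halves $\langle d^*,b\rangle$.* Consider $\pi^*=\bar b\,d^*/\langle\bar b,d^*\rangle\in\Delta_m$. It satisfies every cut of step 2, by (1) and the inequality $s(r^2-1)\ge2(r-1)$. It must therefore violate a cut of step 5, which means $\langle d^*,b(w)\rangle<\langle d^*,\bar b\rangle/2$.

After $\Lambda$ phases, $\langle d^*,b(w)\rangle<2m2^{-\Lambda}\le1/A$. This contradicts (3). $\square$

**Proof of Theorem 5**

Let $q=\lfloor m/2\rfloor$. We construct $2q$ kernels, and duplicate one of them if $m$ is odd. Put
$$T=\Big\lfloor\min\Big\{\Big(\frac q{80\varepsilon}\Big)^{1/3},\ \frac q{200\log(eq)}\Big\}\Big\rfloor .$$
At least one call is necessary: take $\ell=\lambda=1$, with one unknown kernel equal to $9$ and the others zero. It therefore suffices to assume $T\ge48$ and to defeat every method that makes at most $T/16-3$ calls. Set
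$$\lambda=\beta=10\varepsilon/T,\qquad\sigma=2\beta T^2,\qquad\mu=64\beta T^2 .$$
The choice of $T$ gives $2\sigma^2/q\le\beta$.

*The instance.* Write vectors as $c=(z,\xi)\in\mathbb R^{2T+1}\times\mathbb R^q$, so that $\ell\le m$. Fix a unit vector $a_0\in\mathbb R^{2T+1}$, and let $y=(a_0,0)$ and $\nu_0=a_0$.

At stages $t=1,\ldots,T$, the adversary chooses $a_t\in\mathbb R^{2T+1}$, $p_t\in\mathbb R^q$ and $\theta_t\in[0,1/2]$. Both families $(a_t)$ and $(p_t)$ are orthonormal. Define
$$\nu_t=\frac{a_t-\theta_t\nu_{t-1}}{1-\theta_t},\qquad h_t(z)=(\nu_{t-1}-a_t)^Tz=(1-\theta_t)(\nu_{t-1}-\nu_t)^Tz.\tag{7}$$
The $t$-th call is answered with the positive semi-definite matrices given by
$$c^TR_t^{k\pm}c=(a_0^Tz\pm\sigma\xi_k)^2+\beta\|z\|^2+\mu\Big\|\xi-\sum_{j\le t}h_j(z)p_j\Big\|^2,\qquad k=1,\ldots,q .$$
The output $\hat d$ of the method is treated as one more call, with $u=y$. The remaining stages use $d=0$ and $u=0$. The final instance is that of stage $T$.

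*Choices at stage $t$.* Given the call $(d,u)$, with $u=(u_z,u_\xi)$, put
$$s=|d|,\quad D=\mathrm{diag}(d_{k+}+d_{k-}),\quad\omega=(d_{k+}-d_{k-})_k,\quad\Gamma=((s\mu+\lambda)I+\sigma^2D)^{-1}.$$
Choose a unit vector $a_t$ orthogonal to $a_0,\ldots,a_{t-1}$, to $u_z$, and to the $z$-parts of all previous answers.

Each stage also selects an index $k_t$. Let $\mathcal I$ be the set of indices, other than $k_1,\ldots,k_{t-1}$, with $D_{kk}\le2s/q$. It has at least $q/2-T$ elements. Let $\Pi$ be the orthogonal projection onto the vectors that are supported in $\mathcal I$ and orthogonal to:

- $p_j$ and $\Gamma p_j$, for $j<t$;
- the $\xi$-parts of all previous answers;
- $\omega$, $\Gamma\omega$ and $\Gamma u_\xi$.

There are $3t$ conditions, so $\sum_{k\in\mathcal I}(1-\Pi_{kk})\le3T$.

Let $v_k=(p_1(k),\ldots,p_{t-1}(k),0,\ldots,0)\in\mathbb R^T$, and note that $\sum_kv_kv_k^T\preceq I$. Call $k\in\mathcal I$ *admissible* if $\Pi_{kk}\ge1/2$ and $\|v_k\|^2\le8T/q$. At least $q/2-7T-q/8\ge q/4$ indices are admissible.

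Starting from $E_0=0$, let $k_t$ be an admissible index minimizing $v_k^Te^{E_{t-1}}v_k$, and set
$$E_t=E_{t-1}+\frac q{8T}v_{k_t}v_{k_t}^T,\qquad p_t=\frac{\Pi e_{k_t}}{\|\Pi e_{k_t}\|}.$$
Then $p_t(k_t)\ge1/\sqrt2$ and $\sigma^2p_t^TDp_t\le s\beta$.

*Choice of $\theta_t$.* The kernels of stage $t$ are now determined. Their linear system gives, for the answer $(z,\xi)$,
$$\xi=\Gamma\Big(u_\xi-\sigma(a_0^Tz)\omega+s\mu\sum_{j\le t}h_jp_j\Big),\qquad(s\beta+\lambda)\,a_t^Tz=s\mu(h_t-p_t^T\xi).$$
The second equation is the component along $a_t$. The first implies $p_t^T\xi=s\mu(p_t^T\Gamma p_t)h_t$. Hence $(s\beta+\lambda)a_t^Tz=\kappa h_t$, where
$$\kappa=p_t^T\big[s\mu(\lambda I+\sigma^2D)\Gamma\big]p_t\in[0,\lambda+s\beta].$$
Set $\theta_t=\kappa/(\kappa+s\beta+\lambda)\le1/2$. By (7), $a_t^Tz=\theta_t\nu_{t-1}^Tz$, that is, $\nu_t^Tz=0$. By induction, $\nu_t$ is orthogonal to the $z$-parts of the first $t$ answers.

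*Consistency.* Stage $j$ adds the quadratic form $\mu(h_j^2-2h_j\,p_j^T\xi)$ to every kernel. Both linear forms $h_j$ and $p_j^T\xi$ vanish at all earlier answers, so the added matrix annihilates those answers. Every pair $(c,V)$ returned to the method is thus the exact answer for the final instance.

*The selected coordinates.* Write $v=v_{k_t}$ for the vector selected at stage $t$. Since $q\|v\|^2/(8T)\le1$, the Golden–Thompson inequality gives
$$\mathrm{tr}\,e^{E_t}\le\mathrm{tr}\,e^{E_{t-1}}+\frac q{4T}v^Te^{E_{t-1}}v\le\Big(1+\frac1T\Big)\mathrm{tr}\,e^{E_{t-1}}.$$
The last step compares $k_t$ with the average over the admissible indices. Hence $\|E_T\|\le\log(eT)$.

The matrix $P=(p_j(k_t))_{t,j}$ is lower triangular, with diagonal entries at least $1/\sqrt2$. Its strictly lower part has squared norm $8T\|E_T\|/q\le1/25$. Therefore
$$\|Ph\|\ge\|h\|/2\qquad\text{for all }h\in\mathbb R^T.\tag{8}$$

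*The optimal value.* Let $x=(z,\xi)$ satisfy $a_0^Tz=1$, and put $h=(h_t(z))_t$. Then
$$\max_{k,\pm}\|x\|_{(k\pm)}^2\ge1+2\sigma\|\xi\|_\infty+\beta\|z\|^2+\mu\Big\|\xi-\sum_th_tp_t\Big\|^2 .$$
Suppose first that $\|h\|_1\le1/4$. By (7), $\nu_t^Tz\ge1/2$ for all $t$. Since $a_t$ is a convex combination of $\nu_t$ and $\nu_{t-1}$, we get $a_t^Tz\ge1/2$, and so $\|z\|^2\ge T/4$.

Otherwise $\|h\|>1/(4\sqrt T)$. By (8), the restriction of $\sum_th_tp_t$ to the coordinates $k_1,\ldots,k_T$ has norm at least $1/(8\sqrt T)$. Thus either $\|\xi\|_\infty\ge1/(16T)$, or $\|\xi-\sum_th_tp_t\|\ge1/(16\sqrt T)$.

In each of the three cases, the corresponding term is at least $\beta T/4$. Hence $\rho^2\ge1+5\varepsilon/2$.

*The value of the output.* Let $t\le T/16-2$ be the stage of $\hat d$, at which $s=1$. Take
$$z=a_0+\cdots+a_{t-1}+\theta_ta_t,\qquad\xi=(1-\theta_t)p_t .$$
By (7), $\nu_j^Tz$ equals $1$ for $j<t$ and $0$ for $j\ge t$. So $h_t=1-\theta_t$, all the other $h_j$ vanish, and the term with coefficient $\mu$ is zero. Using $\omega^Tp_t=0$ and $\sigma^2p_t^TDp_t\le\beta$,
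$$\Phi(\hat d)\le1+\beta+(\beta+\lambda)(t+1)+\lambda=1+\beta(2t+4)\le1+5\varepsilon/4 .$$
Since $\varepsilon\le1/10$, Lemma 2 yields
$$\frac{J(\hat d)}{\min J}=\frac{\rho^2}{\Phi(\hat d)}\ge\frac{1+5\varepsilon/2}{1+5\varepsilon/4}>1+\varepsilon .\qquad\square$$

## References

[1] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

[2] F. Bach. Consistency of the group Lasso and multiple kernel learning. *JMLR*, 2008. arXiv:0707.3390.

[3] F. Dinuzzo. Kernel machines with two layers and multiple kernel learning. arXiv:1001.2709, 2010.

[4] S. Sonnenburg, G. Rätsch, C. Schäfer, B. Schölkopf. Large scale multiple kernel learning. *JMLR*, 2006.

[5] A. Rakotomamonjy, F. Bach, S. Canu, Y. Grandvalet. SimpleMKL. *JMLR*, 2008.

[6] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

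[7] H. H. Chin, A. Mądry, G. Miller, R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

[8] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[9] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[10] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

[11] N. S. Manoj, K. K. Patel. Distributionally robust linear regression with block Lewis weights. 2025.

[12] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

[13] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

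[14] R. Hoberg, T. Rothvoss. An improved deterministic rescaling for linear programming algorithms. *IPCO*, 2017.

[15] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[16] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[17] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

[18] C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
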